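# Aggregating Transfer Learning Estimators in Estimation Error: Leading Constants, Optimal Remainders, and a Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Trans-Lasso of Li, Cai and Li guards against harmful auxiliary samples by aggregating candidate estimators on held-out target data. Its oracle inequality has leading constant one for prediction, but an unspecified constant for estimation. We determine which constants are attainable for estimation when the design covariance is unknown, and at what cost. Suppose that there are $L$ candidates, $n$ held-out responses and $N\ge n$ covariate vectors in dimension $p\ge N$, and that the target is $s$-sparse. We first find the exact constant of the Trans-Lasso aggregation step, which grows linearly in the condition number. If $s\log(ep/s)=o(N)$, a corrected step attains the constant $1+o(1)$ with remainder $\log L/n$, even when $s\gg n$. Once $s$ exceeds $N$ by a factor of order $\log p\log L$, sparsity gives no benefit. There are then explicit constants $\infty=A_0>A_1>A_2>\cdots\downarrow1$ such that the optimal remainder for a leading constant in $(A_m,A_{m-1})$ is of order $(p/N)^{m-1}\log L/n$, whenever this quantity is small. The lower bound rests on decay of correlations along a chain of sparse latent factors.

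## 1 Introduction

A transfer learning method rarely knows which auxiliary studies it should trust. A common remedy is to compute several estimators, one of which ignores the auxiliary data, and to combine them on held-out observations from the target. Li, Cai and Li (2020) built the Trans-Lasso on this principle. Their Lemma 1 bounds the prediction error of the combination by that of the best candidate, plus a small remainder.

In applications such as gene regulation, the coefficients are themselves the object of study. Held-out residuals measure the error of a candidate in the norm induced by the design covariance, and two candidates can be ordered differently in that norm and in the Euclidean norm. The estimation bound in the same lemma accordingly holds only up to a constant factor. This factor matters, because it is the amount of negative transfer that the guarantee permits. We ask whether any method can remove it.

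### 1.1 Aggregation in Estimation Error

Let $b_1,\dots,b_L\in\mathbb R^p$, $L\ge2$, be the candidates. They are built from other data, so we treat them as fixed. The observations reserved for aggregation are
$$y_i=x_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n,$$
where $\|\beta\|_0\le s\le p$. We also observe $x_{n+1},\dots,x_N$ without target responses. These represent the designs of auxiliary studies that share the target covariance. The case $N=n$ is allowed.

**Condition 1.** The vectors $x_1,\dots,x_N$ are i.i.d. $N(0,\Sigma)$. The matrix $\Sigma$ is unknown and satisfies $I\preceq\Sigma\preceq\kappa I$ for a constant $\kappa>1$.

**Condition 2.** The noises are i.i.d., independent of the design, and satisfy $\mathbb Ee^{\lambda\epsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Put $\Delta=\min_l\|b_l-\beta\|_2$. We study the oracle inequality
$$\|\hat\beta-\beta\|_2^2\le A\Delta^2+\psi. \tag{1}$$
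The *optimal remainder* $\psi(A)$ is the infimum of those $\psi$ for which some estimator satisfies (1) with probability at least $0.9$, for every dictionary and every model above. The estimator need not be a combination of the candidates.

### 1.2 Our Contributions

Let $T_m$ be the Chebyshev polynomial of degree $m$, and define
$$\rho_m=1\Big/T_m\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad A_m=\frac1{1-\rho_m^2}.$$
Thus $A_0=\infty$, $A_1=(\kappa+1)^2/(4\kappa)$, and $A_m$ decreases to one. Fix $A\in(A_m,A_{m-1})$, and suppose that $p\ge N$ and $(p/N)^{m-1}\log L\le cn$. Theorems 2–4 together give
$$\psi(A)\asymp\begin{cases}\dfrac{\sigma^2\log L}{n}&\text{if } s\log(ep/s)\le cN\text{ and }s\ge\log L,\\[3mm] \Big(\dfrac pN\Big)^{m-1}\dfrac{\sigma^2\log L}{n}&\text{if } s\ge p\wedge (CN\log p\log L).\end{cases} \tag{2}$$

Below the threshold $s\approx N$, every constant $A>1$ comes with the classical remainder. The threshold is set by the number of covariate vectors, not by the number of target responses. Auxiliary studies therefore help through their designs even when their regression vectors are useless.

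Above the threshold, the remainder is the same as for a completely dense target. It is multiplied by $p/N$ each time $A$ passes below one of the values $A_m$.

We also compute the exact leading constant of the aggregation step of Trans-Lasso. For $\kappa=10$ it is $4.69$, whereas $A_1$, $A_2$ and $A_3$ are about $3.03$, $1.34$ and $1.08$.

### 1.3 Related Literature

Optimal rates of aggregation were formalized by Tsybakov (2003). Q-aggregation attains them with leading constant one (Dai, Rigollet and Zhang, 2012; Lecué and Rigollet, 2014; Bellec, 2018); see Høgsgaard, Rebeschini and Wegel (2026) for recent work. In these papers, differences in loss between candidates can be estimated directly from held-out data, which is not so here. Optimal leading constants larger than one are known in other problems, including density estimation (Bousquet, Kane and Moran, 2019) and projected fixed-point equations (Mou, Pananjady and Wainwright, 2023). Chakraborty and Maity (2026) study a different cost in transfer learning, that of adaptation across sources.

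The closest technical precedent is Kong and Valiant (2018). They estimate the unexplained variance under unknown covariance by combining moment estimates with polynomial approximation, and they give lower bounds for dense coefficients. Algorithm 2 below uses their idea. Lu (2026) treats linear functionals without sparsity when $p$ and $n$ are proportional. Algorithm 1 adapts the bias corrections of Zhang and Zhang (2014) and Javanmard and Montanari (2014). For general loading vectors, that theory is developed for $s\lesssim n/\log p$ (Cai, Cai and Guo, 2021; Xie and Huang, 2026).

We know of no earlier result on the trade-off between $A$ and $\psi(A)$, or on its dependence on sparsity. Our lower bound controls correlations through Poincaré inequalities and mixed Hessians, a device from the theory of spin systems (Otto and Reznikoff, 2007).

### 1.4 Organization and Notation

Section 2 analyzes the existing aggregation step. Sections 3 and 4 treat the two sides of the threshold, and Section 5 lists what remains open. Proofs are in the Appendix.

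We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The Euclidean norm of the $k$ entries of $v$ largest in magnitude is $\|v\|_{(k)}$. Let
$$\mathcal V=\{(b_l-b_j)/\|b_l-b_j\|:\ b_l\ne b_j\}.$$
For a confidence parameter $t\ge1$, set $\delta^2=(\log L+t)/n$. The positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and, where these appear, on $A$ and $m$.

## 2 The Aggregation Step of Trans-Lasso

For $\theta$ in the simplex, let $b_\theta=\sum_l\theta_lb_l$. Step 4 of the Trans-Lasso returns $\hat\beta^Q=b_{\hat\theta}$, where $\hat\theta$ minimizes
$$\|y-Xb_\theta\|^2+\sum_l\theta_l\|y-Xb_l\|^2.$$
The $\ell_1$ penalty in Li, Cai and Li (2020) is constant on the simplex, so we omit it.

**Theorem 1 (Exact constant of the Trans-Lasso aggregate).** *Let*
$$A_Q=\frac{\big(\kappa+1+\sqrt{\kappa^2-\kappa+1}\big)^2}{9\kappa}.$$
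*Assume Conditions 1 and 2 and $\delta\le c$. With probability at least $1-e^{-t}$,*
$$\|\hat\beta^Q-\beta\|\le(\sqrt{A_Q}+C\delta)\Delta+C\sigma\delta .$$
*Conversely, for every $p\ge2$ and every $\beta$, there are a matrix $\Sigma$ satisfying Condition 1 and two candidates such that $\|\hat\beta^Q-\beta\|^2/\Delta^2\to A_Q$ in probability as $n\to\infty$.*

The upper bound gives a squared-error remainder of order $\log L/n$ whenever $\log L\le cn$. Li, Cai and Li obtain this for $L\le cn$, and their Remark 1 gives $\sqrt{\log L/n}$ for larger dictionaries. The converse shows that the loss of a factor $A_Q\sim4\kappa/9$ is real, however sparse $\beta$ is.

Both of our procedures apply Q-aggregation to a pseudo-observation $z\in\mathbb R^p$ of $\beta$. For $0<\nu<1/2$, let $Q_\nu(z)=b_{\hat\theta}$, where $\hat\theta$ minimizes
$$(1-\nu)\|z-b_\theta\|^2+\nu\sum_l\theta_l\|z-b_l\|^2$$
over the simplex.

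**Lemma 1.** *If $z=\beta+\xi_1+\xi_2$, then*
$$\|Q_\nu(z)-\beta\|^2\le\Delta^2+\frac{\|\xi_1\|^2}{1-2\nu}+\frac1\nu\max_{v\in\mathcal V}(v^\top\xi_2)^2 .$$

## 3 Aggregation Below the Sparsity Threshold

### 3.1 The Corrected Aggregation Algorithm

By Lemma 1, it suffices to estimate $v^\top\beta$ for $v\in\mathcal V$. The ideal correction uses $\Sigma^{-1}v$, which may be dense and impossible to learn. However, we only need $\Sigma u-v$ to be small when tested against sparse vectors. A vector $u$ of moderate $\ell_1$-norm always achieves this. Put $\mu=\{s\log(ep/s)/N\}^{1/4}$.

> **Algorithm 1: Corrected aggregation**
>
> **Step 1.** Split the $n$ target observations into halves $\mathcal I_1$ and $\mathcal I_2$. Compute $\hat\beta^Q$ on $\mathcal I_1$, and let $b$ retain its $s$ entries largest in magnitude.
>
> **Step 2.** Let $\widehat\Sigma$ be the sample second-moment matrix of all covariate vectors outside $\mathcal I_2$. For $v\in\mathcal V$, let $u_v$ minimize $\|\widehat\Sigma u-v\|_{(2s)}$ over $\mathcal K=\{u:\|u\|\le1,\ \|u\|_1\le\sqrt s/\mu\}$.
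>
> **Step 3.** Compute $\hat z_v=v^\top b+|\mathcal I_2|^{-1}\sum_{i\in\mathcal I_2}u_v^\top x_i(y_i-x_i^\top b)$.
>
> **Step 4.** Let $z$ minimize $\max_{v\in\mathcal V}|v^\top z-\hat z_v|$. Output $\hat\beta=Q_{1/4}(z)$.

Every optimization problem here is convex. Any upper bound on the sparsity can serve as $s$.

### 3.2 Theoretical Properties of Corrected Aggregation

**Theorem 2 (Leading constant one).** *Assume Conditions 1 and 2, $\mu\le1$ and $\delta\le c$. With probability at least $1-e^{-t}$, Algorithm 1 satisfies*
$$\|\hat\beta-\beta\|^2\le\Big\{1+C\sqrt{\frac{s\log(ep/s)}N}+C\delta^2\Big\}\Delta^2+C\sigma^2\delta^2 .$$
*This remains true if the candidates depend on $x_{n+1},\dots,x_N$.*

Neither the candidates nor $\Sigma^{-1}$ need be sparse. The last sentence of the theorem lets us reuse the designs on which the candidates were trained.

**Corollary 1 (Trans-Lasso without negative transfer).** *Suppose that there are $n_0$ target observations and $K$ auxiliary studies. Reserve $n$ target observations, build the $K+1$ Trans-Lasso candidates from the remaining data, and combine them by Algorithm 1. Let $N\ge n_0$ count all covariate vectors known to have covariance $\Sigma$. If $s\log(ep/s)=o(N)$ and $\log(K+1)=o(n)$, then*
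$$\|\hat\beta-\beta\|^2\le\{1+o_P(1)\}\Delta^2+O_P\{\sigma^2\log(K+1)/n\}.$$

For example, suppose that $\log(K+1)\ll s\log p\ll n_0$, and take $n\asymp n_0\{\log(K+1)/(s\log p)\}^{1/2}$. A vanishing fraction of the target sample is then held out, and the remainder is $o_P(\sigma^2s\log p/n_0)$. One of the candidates is the target-only Lasso, so the aggregate is no worse than it to first order, whatever the auxiliary responses are.

## 4 Aggregation Above the Sparsity Threshold

### 4.1 The Polynomial Aggregation Algorithm

Without useful sparsity, we approximate $\Sigma^{-1}$ by a polynomial. Define $c_1,\dots,c_m$ by
$$q(x)=\sum_{j=1}^mc_jx^j=1-\rho_mT_m\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).$$
Then $\|I-q(\Sigma)\|\le\rho_m$.

> **Algorithm 2: Polynomial aggregation, with parameters $m,\nu,J$**
>
> **Step 1.** Split half of the target observations into equal folds $\mathcal I_0,\dots,\mathcal I_J$. If $m>1$, split all remaining covariate vectors into $J(m-1)$ equal design folds. Let $b^{(0)}$ be $\hat\beta^Q$ computed on $\mathcal I_0$.
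>
> **Step 2.** For $r=1,\dots,J$, take the sample second-moment matrices $\widehat\Sigma_1,\dots,\widehat\Sigma_{m-1}$ of $m-1$ unused design folds, and compute
> $$h_1=|\mathcal I_r|^{-1}\sum_{i\in\mathcal I_r}x_i(y_i-x_i^\top b^{(r-1)}),\qquad h_{j+1}=\widehat\Sigma_jh_j,$$
> $$b^{(r)}=Q_\nu\Big(b^{(r-1)}+\sum_{j=1}^mc_jh_j\Big).$$
>
> **Step 3.** Output $\hat\beta=b^{(J)}$.

Apart from noise, each round replaces a squared error $e$ by roughly $\Delta^2+\rho_m^2e$. The fixed point is $A_m\Delta^2$. This is the familiar bound for a projected contraction (Tsitsiklis and Van Roy, 1999).

### 4.2 Theoretical Properties and Minimax Optimality

**Theorem 3 (Upper bound).** *Fix $m\ge1$ and $A>A_m$. There are $\nu$ and $J$, depending only on $\kappa,m,A$, for which the following holds. Assume Conditions 1 and 2 and $(1+p/N)^{m-1}\delta^2\le c$. For every $\beta\in\mathbb R^p$, with probability at least $1-e^{-t}$, Algorithm 2 satisfies*
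$$\|\hat\beta-\beta\|^2\le A\Delta^2+C\sigma^2(1+p/N)^{m-1}\delta^2 .$$

Algorithm 2 ignores sparsity. The next theorem shows that nothing is lost by doing so.

**Theorem 4 (Minimax lower bound).** *In each part below there is a dictionary of size $L$ with the following property. For every estimator, some model satisfying Conditions 1 and 2, with Gaussian noise and $\|\beta\|_0\le s$, makes the displayed event hold with probability at least $1/4$.*

*(a) For all $n,N,p,s$ and every $A$,*
$$\|\hat\beta-\beta\|^2\ge A\Delta^2+c\sigma^2(s\wedge\log L)/n .$$

*(b) If $m\ge1$, $1\le A<A_m$, $p\ge N\ge C$ and $s\ge p\wedge(CN\log p\log L)$, then*
$$\|\hat\beta-\beta\|^2\ge A\Delta^2+c\sigma^2\min\Big\{\Big(\frac pN\Big)^m\frac{\log L}n,\ 1\Big\}.$$

The lower bounds in (2) follow from part (a), and from part (b) with $m-1$ in place of $m$. The ambient dimension $p$ appears in (b) even when $s$ is close to $N$. Embedding a dense problem in $s$ known coordinates would give only $(s/N)^m$.

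As an illustration, let $N=n$, $p=n^a$ with $a>1$, and $s\ge n^{1+\varepsilon}$, and let $L$ be at most polynomial in $n$. Put $m=\lceil1/(a-1)\rceil$. A remainder $o(\sigma^2)$ is then attainable for every $A>A_m$ and for no $A<A_m$. The critical constant is $A_1$ for $a\ge2$, $A_2$ for $3/2\le a<2$, and so on.

**Remark 1.** The obstruction is not caused by holding data out. Take $L$ auxiliary studies with regression vectors $w^{(l)}=b_l$, covariance $\Sigma$, known noise laws and $N-n$ observations in total. Their responses can be simulated from their designs. Theorem 4 therefore applies to every transfer learning estimator that uses all the data, with $n_0=n$ and $\Delta=\min_l\|\beta-w^{(l)}\|$.

## 5 Discussion

When the target is sparse relative to the number of available covariate vectors, an aggregate can match the best candidate in estimation error to first order. Beyond that point, and for $p\gg N$, each reduction of the constant past some $A_m$ costs a factor $p/N$ in the remainder.

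Two cases are not settled. The first is the window between $s\log(ep/s)\asymp N$ and $s\asymp N\log p\log L$, which has polylogarithmic width when $L$ is polynomial in $p$. The second is the remainder when $A$ equals some $A_m$ exactly. Algorithm 2 also requires $\kappa$ and splits the sample many times. We have not studied the numerical performance of either algorithm.

## Appendix A. Proofs in Section 2

We use two standard facts throughout (Vershynin, 2018).

- **Bernstein's inequality.** Consider an average of $k$ i.i.d. products of two sub-Gaussian variables. For $x\le k$, with probability at least $1-2e^{-x}$, it differs from its mean by at most $C\sqrt{x/k}$ times the product of the two sub-Gaussian norms.
- **Gaussian matrices.** A $k\times d$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt d+\sqrt{2x}$ with probability at least $1-e^{-x}$.

**Proof of Lemma 1.** Let $V(\theta)=\sum_l\theta_l\|b_l-b_\theta\|^2$. The criterion equals $\|z-b_\theta\|^2+\nu V(\theta)$, and its quadratic part in $\theta$ is $(1-\nu)\|b_\theta\|^2$. Write $\hat b=b_{\hat\theta}$, and let $b_*$ be a candidate at distance $\Delta$ from $\beta$. By first-order optimality, the criterion at the vertex $b_*$ exceeds its minimum by at least $(1-\nu)\|\hat b-b_*\|^2$. Hence
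$$\|\hat b-\beta\|^2+\nu V(\hat\theta)+(1-\nu)\|\hat b-b_*\|^2\le\|b_*-\beta\|^2+2\langle z-\beta,\hat b-b_*\rangle . \tag{3}$$
This holds in any inner product space and for any $\nu\in(0,1)$. The last two terms on the left sum to
$$\nu\sum_l\hat\theta_l\|b_l-b_*\|^2+(1-2\nu)\|\hat b-b_*\|^2.$$
The lemma now follows from
$$2\xi_1^\top(\hat b-b_*)\le(1-2\nu)\|\hat b-b_*\|^2+\frac{\|\xi_1\|^2}{1-2\nu},\qquad 2\xi_2^\top(b_l-b_*)\le\nu\|b_l-b_*\|^2+\frac1\nu\max_{v\in\mathcal V}(v^\top\xi_2)^2. \qquad\square$$

**Proof of Theorem 1.** Put $w_l=b_l-\beta$, $w=b_*-\beta$, $u=\hat\beta^Q-\beta$ and $S=\sum_l\hat\theta_l\|w_l\|_\Sigma^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, for all $l,j$,
$$|w_l^\top(X^\top X/n-\Sigma)w_j|\le C\delta\|w_l\|_\Sigma\|w_j\|_\Sigma,\qquad|\epsilon^\top Xw_l|/n\le C\delta\sigma\|w_l\|_\Sigma .$$
Apply (3) to $y,Xb_1,\dots,Xb_L$ with $\nu=1/2$, and replace empirical inner products by their means. This gives
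$$\|u\|_\Sigma^2+\tfrac12(S-\|u\|_\Sigma^2)+\tfrac12\|u-w\|_\Sigma^2\le\|w\|_\Sigma^2+C\delta(S+\|w\|_\Sigma^2)+C\delta\sigma(\sqrt S+\|w\|_\Sigma).$$
The left side is at least $S/2$, so $S\le C(\|w\|^2+\delta^2\sigma^2)$. Substitute this bound on the right and drop $S-\|u\|_\Sigma^2\ge0$ on the left. Since
$$\|u\|_\Sigma^2+\tfrac12\|u-w\|_\Sigma^2-\|w\|_\Sigma^2=\tfrac32\big(\|u-w/3\|_\Sigma^2-\tfrac49\|w\|_\Sigma^2\big),$$
we obtain $\|u-w/3\|_\Sigma\le\frac23\|w\|_\Sigma+C\delta(\Delta+\sigma)$. Thus $u$ is within Euclidean distance $C\delta(\Delta+\sigma)$ of a point $u'$ such that $a_1=u'-w$ and $a_2=u'+w/3$ satisfy $a_1^\top\Sigma a_2\le0$.

It remains to show $\|u'\|\le\sqrt{A_Q}\|w\|$. This is clear if $w=0$, so let $\|w\|=1$. We have
$$a_1^\top a_2\le a_1^\top\{I-2\Sigma/(\kappa+1)\}a_2\le\rho_1\|a_1\|\|a_2\|.$$
Write $u'=w/3+\frac23(\alpha w+he)$, where $e\perp w$ is a unit vector and $h\ge0$. Then $a_1^\top a_2=\frac49(\alpha^2+h^2-1)$, and the parallelogram spanned by $a_1,a_2$ has area $\frac89h$. Put $\chi=\rho_1/\sqrt{1-\rho_1^2}=(\kappa-1)/(2\sqrt\kappa)$. The bound on the angle gives $\alpha^2+h^2-1\le2\chi h$, that is,
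$$\alpha^2+(h-\chi)^2\le1+\chi^2.$$
Therefore $\|u'\|\le\frac13\sqrt{1+4\chi^2}+\frac23\sqrt{1+\chi^2}=\sqrt{A_Q}$.

For the converse, fix orthonormal $w,e$, and let $u'$ be the point of this disc farthest from the origin. Then $\|u'\|^2=A_Q$, and the angle between $a_1$ and $a_2$ has cosine $\rho_1$. Let $\Sigma$ have eigenvalue $1$ on their bisector and $\kappa$ on its orthogonal complement. Then $a_1^\top\Sigma a_2$ is proportional to $(1+\rho_1)-\kappa(1-\rho_1)=0$.

Take the candidates $\beta+u'$ and $\beta+w$. The population criterion is a strictly convex quadratic in the weight of the second candidate. Its derivative at weight zero is $-3a_1^\top\Sigma a_2=0$. By the law of large numbers, $\hat\beta^Q\to\beta+u'$. $\square$

## Appendix B. Proofs in Section 3

**Proof of Theorem 2 and Corollary 1.** Since $b$ is a best $s$-sparse approximation of $\hat\beta^Q$, Theorem 1 gives
$$\|b-\beta\|\le2\|\hat\beta^Q-\beta\|\le C(\Delta+\sigma\delta). \tag{4}$$

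For a unit vector $v$, let $u^*$ minimize $\frac12u^\top\Sigma u-u^\top v+\lambda\|u\|_1$ with $\lambda=\mu/\sqrt s$. The optimality conditions give
$$\|\Sigma u^*-v\|_\infty\le\lambda,\qquad\|u^*\|_\Sigma^2+\lambda\|u^*\|_1=v^\top u^*\le\|u^*\|.$$
Because $\Sigma\succeq I$, it follows that $u^*\in\mathcal K$ and $\|\Sigma u^*-v\|_{(2s)}\le\sqrt2\mu$.

Let $s'=\lceil s/\mu^2\rceil$. Sort the entries of any $u\in\mathcal K$ by magnitude and cut them into blocks of length $s'$. The Euclidean norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt{s'}\le2$. Consequently
$$\sup_{u\in\mathcal K}\|(\widehat\Sigma-\Sigma)u\|_{(2s)}\le2\max_{|S|\le s'+2s}\|(\widehat\Sigma-\Sigma)_{S,S}\|\le C(\mu+\delta).$$
The last inequality holds with probability at least $1-e^{-t}/3$. It follows from Bernstein's inequality, a net and a union bound over $S$, since $(s'+2s)\log(ep/s)\le4\mu^2N$. Comparing $u_v$ with $u^*$ yields
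$$\|\Sigma u_v-v\|_{(2s)}\le C(\mu+\delta)$$
simultaneously for all unit $v$. This uniformity is why the candidates may depend on $x_{n+1},\dots,x_N$.

Now condition on all data outside $\mathcal I_2$. The mean of $\hat z_v-v^\top\beta$ is $(\Sigma u_v-v)^\top(\beta-b)$, and $\beta-b$ is $2s$-sparse. Bernstein's inequality gives
$$E:=\max_{v\in\mathcal V}|\hat z_v-v^\top\beta|\le C(\mu+\delta)\|b-\beta\|+C\sigma\delta .$$
By the definition of $z$, $\max_v|v^\top(z-\beta)|\le2E$. Lemma 1 with $\xi_1=0$ gives $\|\hat\beta-\beta\|^2\le\Delta^2+16E^2$. Together with (4), this proves the theorem, after allotting probability $e^{-t}/3$ to each of the three exceptional events. The corollary is the case $L=K+1$. $\square$

## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 3

Fix a round and condition on $b=b^{(r-1)}$. Put $\omega=\sigma+\|b-\beta\|$ and $\delta_m^2=(1+p/N)^{m-1}\delta^2$. The argument of $Q_\nu$ is $\beta+\xi_1+\xi_2$, where
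$$\xi_1=\{I-q(\Sigma)\}(b-\beta),\qquad\xi_2=\sum_jc_j\{h_j-\Sigma^j(\beta-b)\}.$$
Clearly $\|\xi_1\|\le\rho_m\|b-\beta\|$.

The following bounds hold together with probability at least $1-e^{-t}/(J+1)$. Bound the operator norm of each design fold, and separately the norm of the residual vector or of the fold applied to the independent vector $h_j$. This gives
$$\|h_1\|\le C\omega(1+p/n)^{1/2},\qquad\|h_{j+1}\|\le C(1+p/N)^{1/2}\|h_j\|.$$
Next,
$$h_j-\Sigma^j(\beta-b)=\Sigma^{j-1}\{h_1-\Sigma(\beta-b)\}+\sum_{i=1}^{j-1}\Sigma^{j-1-i}(\widehat\Sigma_i-\Sigma)h_i .$$
Take the inner product with $v\in\mathcal V$, and apply Bernstein's inequality to each term, conditionally on the earlier folds. The first term contributes at most $C\omega\delta$. Since $(n/N)(1+p/n)\le1+p/N$, the $i$th summand contributes at most
$$C\delta\sqrt{n/N}\,\|h_i\|\le C\omega\delta(1+p/N)^{i/2}.$$
Thus $\max_v|v^\top\xi_2|\le C\omega\delta_m$.

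Let $e_r=\|b^{(r)}-\beta\|^2$. Lemma 1 gives
$$e_r\le\Delta^2+\Big(\frac{\rho_m^2}{1-2\nu}+C\delta_m^2\Big)e_{r-1}+C\sigma^2\delta_m^2,$$
and Theorem 1 gives $e_0\le2A_Q\Delta^2+C\sigma^2\delta^2$. Choose $\lambda\in(\rho_m^2,1-1/A)$. Then choose $\nu$ with $\rho_m^2/(1-2\nu)<\lambda$, and $J$ with $(1-\lambda)^{-1}+2A_Q\lambda^J\le A$. For $c$ small enough, the coefficient of $e_{r-1}$ is at most $\lambda$. Iterating proves the theorem. $\square$

### C.2 A sparse factor observed in noise

The lower bound places $m$ sparse factors in a chain, between a coordinate on which the candidates differ and the response. This subsection studies one link. Section C.3 shows that each link reduces the information passed along the chain by a factor of order $N/p$.

Let $d=Mr\le p$, and divide $\{1,\dots,d\}$ into $r$ groups of size $M$. Let $\Pi$ be the law of the unit vector $u$ that has, independently in each group, one entry $\pm r^{-1/2}$ with uniform position and sign. Such vectors appear in Kane and Nelson (2014). For a sufficiently large constant $C_1$, we assume that
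$$r\ge C_1N,\qquad\text{and either } M=1\text{ or } r\ge C_1N\log p. \tag{5}$$

For $f\in\mathbb R^N$, let $Z=fu^\top+W$, where $u\sim\Pi$ and $W$ is an independent standard Gaussian matrix. Write $Z_j$ for the columns of $Z$. The log-likelihood of a value $f'$, relative to pure noise, is the even function
$$\ell(f')=-\frac{\|f'\|^2}2+\sum_{\text{groups }\mathcal G}\log\Big\{\frac1M\sum_{j\in\mathcal G}\cosh t_j\Big\},\qquad t_j=\frac{Z_j^\top f'}{\sqrt r}.$$
Its Hessian is $H(f')=Z\Gamma Z^\top-I$, where $\Gamma$ is the covariance of $u$ under $\Pi$ tilted by $\exp(f'^\top Zu)$.

Under the tilted law the groups remain independent. Coordinate $j\in\mathcal G$ is nonzero with probability $\pi_j=\cosh t_j/\sum_{k\in\mathcal G}\cosh t_k$. Writing $\bar u$ for the tilted mean, we have
$$\pi_j\le1\wedge\frac{\cosh t_j}M,\qquad\bar u_j=\frac{\pi_j\tanh t_j}{\sqrt r},\qquad0\preceq\Gamma\preceq\frac{\operatorname{diag}(\pi)}r,\qquad\operatorname{tr}\Gamma=1-\|\bar u\|^2. \tag{6}$$

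**Lemma 2.** *Assume (5) and $0<\|f\|\le3\sqrt{\kappa N}$.*

*(i) With probability at least $1-2e^{-N}$, $-I\preceq H(f')\preceq I/(2\kappa)$ for all $f'$ with $\|f'\|\le3\sqrt{\kappa N}$.*

*(ii) With probability at least $1-CN^{-2}$, $\|H(f)\|^2\le CN/d$.*

**Proof.** (i) The lower bound always holds. By the Gaussian norm bound and a union bound over sets $S$ of columns, with the stated probability,
$$\|Z\|\le\sqrt d+C\sqrt N,\qquad\|Z_S\|^2\le C(N+|S|\log p)\quad\text{for all }S.$$
If $M=1$, then $\|Z\Gamma Z^\top\|\le\|Z\|^2/d$, which suffices.

Otherwise, fix $\varepsilon_0>0$ with $\cosh\varepsilon_0\le1+1/(4\kappa)$, and let $S=\{j:|t_j|>\varepsilon_0\}$. Then
$$\varepsilon_0^2r|S|\le\|Z_S^\top f'\|^2\le CN(N+|S|\log p).$$
By (5), this forces $|S|\log p\le N$, so $\|Z_S\|^2\le CN$. Now (6) gives
$$\|Z\Gamma Z^\top\|\le\cosh(\varepsilon_0)\|Z\|^2/d+\|Z_S\|^2/r\le1+1/(2\kappa)$$
for large $C_1$.

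(ii) Put $e=f/\|f\|$ and $\lambda=\|f\|/\sqrt r\le1$. Write $Z=e\phi^\top+Z_\perp$ with $\phi=Z^\top e$. The matrix $Z_\perp=(I-ee^\top)W$ is independent of $\phi$. At $f'=f$ we have $t_j=\lambda\phi_j$, so $\Gamma$ is a function of $\phi$.

With probability at least $1-CN^{-2}$, we have $\|\phi\|^2\le Cd$ and $\|\phi\|_\infty\le1+\sqrt{6\log p}$. Then $\pi_j\le2/M$ in both cases of (5). By (6),
$$\|\Gamma\|\le2/d,\qquad\|\bar u\|^2\le4\|f\|^2\|\phi\|^2/d^2\le CN/d .$$
Condition on such a $\phi$. Bernstein's inequality for weighted sums of $\chi^2$ variables and a net give, with probability at least $1-Ce^{-cN}$,
$$\|Z_\perp\Gamma Z_\perp^\top-(\operatorname{tr}\Gamma)(I-ee^\top)\|\le C(\sqrt N\|\Gamma\|_F+N\|\Gamma\|)\le C\sqrt{N/d},$$
$$\|Z_\perp\Gamma\phi\|\le2\sqrt N\|\Gamma\phi\|\le C\sqrt{N/d}.$$
These bounds control every block of $H(f)$ except $e^\top H(f)e$.

For the remaining entry, define $S_{\mathcal G}(\lambda)=M^{-1}\sum_{j\in\mathcal G}e^{-\lambda^2/2}\cosh(\lambda\phi_j)$. With primes denoting derivatives in $\lambda$ at fixed $\phi$,
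$$e^\top H(f)e=\frac1r\sum_{\mathcal G}\Big\{\frac{S_{\mathcal G}''}{S_{\mathcal G}}-\Big(\frac{S_{\mathcal G}'}{S_{\mathcal G}}\Big)^2\Big\}. \tag{7}$$
The summands are i.i.d. Moreover, $S_{\mathcal G}\ge e^{-1/2}$ is the density of $(\phi_j)_{j\in\mathcal G}$ with respect to the standard Gaussian law $P_0$.

Under $P_0$, the variable $e^{-\lambda^2/2}\cosh(\lambda\phi_j)$ has mean one for every $\lambda$. Its first two derivatives are therefore centered, and the first vanishes at $\lambda=0$. For each fixed even $k$, an average of $M$ i.i.d. centered variables has $L^k$-norm at most $C_kM^{-1/2}$ times that of one term. Hence
$$\|S_{\mathcal G}'\|_{L^8(P_0)}\le C\lambda/\sqrt M,\qquad\|S_{\mathcal G}''\|_{L^4(P_0)}\le C/\sqrt M .$$
Under the true law, $\mathbb E(S_{\mathcal G}''/S_{\mathcal G})=\mathbb E_0S_{\mathcal G}''=0$. Each summand of (7) thus has mean $O(\lambda^2/M)=O(N/d)$ and $L^4$-norm $O(M^{-1/2})$. The centered average has $L^4$-norm $O(d^{-1/2})$. By Markov's inequality, it exceeds $\sqrt{N/d}$ in absolute value with probability at most $CN^{-2}$. $\square$

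### C.3 Decay of information along a chain

We need two published results.

- **Poincaré inequality** (Brascamp and Lieb, 1976). If a law on a convex set has density proportional to $e^{-V}$ with $\nabla^2V\succeq I/2$, then $\operatorname{Var}F\le2\mathbb E\|\nabla F\|^2$ for smooth $F$.
- **I-MMSE formula** (Guo, Shamai and Verdú, 2005). If $h$ is square integrable and $Y_t=\sqrt t\,h+\xi$ with $\xi$ independent standard Gaussian, then $I(h;Y_t)=\frac12\int_0^t\mathbb E\|h-\mathbb E(h\mid Y_{t'})\|^2dt'$.

Let $B$ be a lower bidiagonal matrix indexed by $0,\dots,m$, with $\|B\|^2\le\kappa$. Let $g_0,\dots,g_m$ be independent $N(0,I_N)$ vectors. For $i=1,\dots,m$, put
$$f_i=B_{i,i-1}g_{i-1}+B_{ii}g_i,\qquad Z^{(i)}=f_iu_i^\top+W^{(i)},$$
with independent $u_i\sim\Pi$ and standard Gaussian $W^{(i)}$. Write $\mathcal Z=(Z^{(1)},\dots,Z^{(m)})$. Let $h$ consist of the first $n$ entries of $g_m$, and let $Y_t=\sqrt t\,h+\xi$. From here on, $t$ denotes this signal-to-noise ratio.

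**Lemma 3.** *Under (5), the total variation distance between the laws of $(\mathcal Z,g_0,Y_t)$ and $(\mathcal Z,g_0,-Y_t)$ is at most*
$$C\big[t\{n(N/d)^m+1\}\big]^{1/2}+Ce^{-cN}.$$

**Proof.** Condition each $g_i$ on $\|g_i\|\le2\sqrt N$. This changes both laws by at most $Ce^{-cN}$, and it ensures $\|f_i\|\le3\sqrt{\kappa N}$. We work in the conditioned model.

Let $\ell_i$ and $H_i$ be the log-likelihood and Hessian for $Z^{(i)}$. Fix $t'\le t$. The posterior of $(g_0,\dots,g_m)$ given $(\mathcal Z,Y_{t'})$ is supported on a product of balls, with density proportional to
$$\exp\Big\{-\frac12\sum_{i=0}^m\|g_i\|^2+\sum_{i=1}^m\ell_i(B_{i,i-1}g_{i-1}+B_{ii}g_i)-\frac12\|Y_{t'}-\sqrt{t'}h\|^2\Big\}.$$
It is a Markov chain in $i$. Denote posterior probabilities and moments by a subscript $*$.

Let $\mathcal E$ be the event that the conclusion of Lemma 2(i) holds for every block. It is determined by $\mathcal Z$. On $\mathcal E$, the negative log-density has Hessian at least $\{1-\|B\|^2/(2\kappa)\}I\succeq I/2$. The Poincaré inequality therefore applies to the posterior and to its conditional laws.

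Fix $j\le n$. Set $F_m(g_m)=h_j$ and $F_{i-1}(g_{i-1})=\mathbb E_*\{F_i(g_i)\mid g_{i-1}\}$. Then $|F_i|\le2\sqrt N$, and $F_0=\mathbb E_*(h_j\mid g_0)$ by the Markov property. Differentiation gives
$$\nabla F_{i-1}=B_{i,i-1}\operatorname{Cov}_*\{F_i,\nabla\ell_i(f_i)\mid g_{i-1}\}.$$
Take the inner product with a unit vector $v$ and use Cauchy–Schwarz. Then apply the conditional Poincaré inequality to $v^\top\nabla\ell_i(f_i)$. On $\mathcal E$, this yields
$$\|\nabla F_{i-1}\|^2\le C\operatorname{Var}_*(F_i\mid g_{i-1})\;\mathbb E_*\{\|H_i(f_i)\|^2\mid g_{i-1}\}.$$

Let $\mathcal B_i$ be the event that the bound of Lemma 2(ii) fails for $H_i(f_i)$. On $\mathcal E$ we have $\|H_i(f_i)\|^2\le CN/d+\mathbf 1_{\mathcal B_i}$. A second use of the Poincaré inequality gives
$$\operatorname{Var}_*F_{i-1}\le C(N/d)\operatorname{Var}_*F_i+CN\,\mathbb P_*(\mathcal B_i).$$
Also $\operatorname{Var}_*F_m\le2$ on $\mathcal E$. By the tower property, $\mathbb E\,\mathbb P_*(\mathcal B_i)=\mathbb P(\mathcal B_i)\le CN^{-2}$. Iterating, and bounding the variance by $4N$ outside $\mathcal E$, we obtain
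$$\sum_{j\le n}\mathbb E\operatorname{Var}_*\{\mathbb E_*(h_j\mid g_0)\}\le C\{n(N/d)^m+1\}. \tag{8}$$

The left side of (8) is the reduction in the mean squared error for $h$ when $g_0$ is added to $(\mathcal Z,Y_{t'})$. Given $h$, the vector $Y_t$ is independent of $(\mathcal Z,g_0)$. Applying the I-MMSE formula conditionally on $\mathcal Z$, and then on $(\mathcal Z,g_0)$, gives
$$I(g_0;Y_t\mid\mathcal Z)=I(h;Y_t\mid\mathcal Z)-I(h;Y_t\mid\mathcal Z,g_0)\le Ct\{n(N/d)^m+1\}.$$
Pinsker's inequality now compares the law of $(\mathcal Z,g_0,Y_t)$ with the law under which $g_0$ and $Y_t$ are drawn independently given $\mathcal Z$. Every $\ell_i$ is even, so $Y_t$ is symmetric given $\mathcal Z$. The second law is therefore invariant under $Y_t\mapsto-Y_t$, and the triangle inequality completes the proof. $\square$

### C.4 Proof of Theorem 4

The next lemma supplies the coefficients of the chain.

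**Lemma 4.** *Let $1<\kappa_1<\kappa_2$ and $\rho=1/T_m\{(\kappa_2+\kappa_1)/(\kappa_2-\kappa_1)\}$. There are a lower bidiagonal matrix $B$, a unit vector $\gamma\in\mathbb R^{m+1}$ and a real number $\omega$ such that $\Lambda=I+BB^\top$ has spectrum in $[\kappa_1,\kappa_2]$, $\gamma_0=\rho$, and $\Lambda\gamma=\omega Be_m$.*

**Proof.** Let $P(x)=T_m\{(\kappa_1+\kappa_2-2x)/(\kappa_2-\kappa_1)\}$. Take $\lambda_0<\dots<\lambda_m$ in $[\kappa_1,\kappa_2]$ with $P(\lambda_i)=(-1)^i$. The weights $\alpha_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ have signs $(-1)^i$. Lagrange interpolation at zero gives
$$\sum_i\alpha_i\lambda_i^k=\mathbf 1\{k=0\}\quad(0\le k\le m),\qquad\sum_i|\alpha_i|=P(0)=1/\rho .$$
Set $\Lambda=\operatorname{diag}(\lambda_i)$, $a_i=\sqrt{\rho|\alpha_i|}$ and $\gamma_i=(-1)^ia_i$. Then $a$ and $\gamma$ are unit vectors, and $a^\top\Lambda^k\gamma=\rho\mathbf 1\{k=0\}$ for $0\le k\le m$.

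The vectors $a,\Lambda a,\dots,\Lambda^ma$ are linearly independent. In their Gram–Schmidt basis, $\Lambda$ is tridiagonal, $a=e_0$, and $\Lambda\gamma$ is a multiple of $e_m$. Let $B$ be the Cholesky factor of $\Lambda-I$ in this basis. It is lower bidiagonal, and $Be_m=B_{mm}e_m\ne0$. $\square$

We also use the following observation. Let $\zeta$ be uniform on $\{\pm1\}^D$, and let $\hat v$ be a function of the data with $\|\hat v\|\le1$. Then
$$I(\zeta;\text{data})<\varepsilon^2D/80\quad\Longrightarrow\quad\mathbb P\Big(\sum_{a\le D}\hat v_a\zeta_a\le\varepsilon\sqrt D\Big)\ge\frac13. \tag{9}$$
Indeed, under independence the complementary event has probability at most $\frac12\wedge e^{-\varepsilon^2D/2}$. If its true probability exceeded $2/3$, data processing would give $I\ge\max\{0.056,\ \varepsilon^2D/3-\log2\}\ge\varepsilon^2D/80$.

Below we take $\hat v=\hat\beta/\|\hat\beta\|$, with $\hat v=0$ if $\hat\beta=0$. For any vector $w$,
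$$\|\hat\beta-w\|^2\ge\|w\|^2-(\hat v^\top w)_+^2. \tag{10}$$

**Part (a).** Take $\Sigma=I$, noise $N(0,\sigma^2)$, $D=s\wedge\lfloor\log_2L\rfloor$ and $\beta=\tau\sum_{a\le D}\zeta_ae_a$ with $\tau^2=c\sigma^2/n$. Use these $2^D$ vectors as the dictionary, repeating some if necessary. Then $\Delta=0$ and $I(\zeta;\text{data})\le nD\tau^2/(2\sigma^2)$. The claim follows from (9) and (10) with $\varepsilon=1/2$.

**Part (b).** Choose $1<\kappa_1<\kappa_2<\kappa$ so that the number $\rho$ in Lemma 4 satisfies $A(1-\rho^2)<1$. This is possible by continuity. We will choose a small $\varepsilon$, then a large $C_1$, and finally a small $c_1$.

If $p<4mC_1N$, part (a) already gives the claim. Otherwise put
$$d_0=\lfloor p/(2m)\rfloor,\qquad r=d_0\wedge\lceil C_1N\log p\rceil,\qquad M=\lfloor d_0/r\rfloor,\qquad d=Mr.$$
Then (5) holds and $d\ge p/(8m)$. Set
$$D=n\wedge\lfloor\log_2L\rfloor,\qquad\tau^2=c_1\sigma^2\min\{(p/N)^m/n,\ 1/D\},\qquad R^2=D\tau^2.$$
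The quantity $R^2$ has the order of the claimed remainder.

*Step 1: the prior.* Reserve the first $D$ coordinates, and take $m$ further disjoint blocks of $d$ coordinates. For $a\le D$ and $1\le i\le m$, draw $u_{ai}\sim\Pi$ independently in block $i$. Put $U_a=(e_a,u_{a1},\dots,u_{am})$ and $U=(U_1,\dots,U_D)$. Draw $\zeta$ uniformly from $\{\pm1\}^D$. Given $(U,\zeta)$, generate each observation as
$$x=\sum_aU_aBg^a+w,\qquad y=\tau\omega\sum_a\zeta_ag^a_m+\frac\sigma2\xi,$$
where $g^a\in\mathbb R^{m+1}$, $w\in\mathbb R^p$ and $\xi\in\mathbb R$ are independent standard Gaussians. This is a Gaussian linear model with
$$\Sigma=I+U(I_D\otimes BB^\top)U^\top,\qquad\Sigma\beta=\tau U(\zeta\otimes\Lambda\gamma).$$
Its noise variance is at most $\operatorname{Var}y=\omega^2R^2+\sigma^2/4\le\sigma^2$. The display shows that $\beta$ lies in the range of $U$. Hence $\|\beta\|_0\le p\wedge D(1+mr)\le s$.

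The dictionary consists of the vectors $b_{\zeta'}=\tau\rho\sum_a\zeta'_ae_a$ for $\zeta'\in\{\pm1\}^D$, repeated if necessary.

*Step 2: geometry.* Fix $i$ and a unit vector $\alpha\in\mathbb R^D$. The quantity $\|\sum_a\alpha_au_{ai}\|^2$ is an average of $r$ i.i.d. variables with mean one, one for each group. Given the positions of the nonzero entries, each variable is a sum of squared Rademacher sums whose variances total one. Its sub-exponential norm is therefore bounded. Bernstein's inequality and a net show that
$$\|U^\top U-I\|\le\varepsilon \tag{11}$$
fails with probability at most $2m\,9^De^{-c\varepsilon^2r}$. This is at most $1/24$ for large $C_1$.

Suppose that (11) holds. Then $I\preceq\Sigma\preceq\kappa I$ for small $\varepsilon$. Let $\beta^\circ=\tau U(\zeta\otimes\gamma)$. We have
$$\Sigma(\beta^\circ-\beta)=\tau U(I_D\otimes BB^\top)(U^\top U-I)(\zeta\otimes\gamma).$$
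Together with $\gamma_0=\rho$, this gives
$$\|\beta-\beta^\circ\|\le C\varepsilon R,\qquad\|\beta^\circ\|^2\ge(1-\varepsilon)R^2,\qquad\|\beta^\circ-b_\zeta\|^2\le(1+\varepsilon)(1-\rho^2)R^2. \tag{12}$$
Steps 3 and 4 use the full prior, without conditioning on (11).

*Step 3: the signs cannot be learned.* Fix $a$. For every $a'\ne a$, reveal $U_{a'}$, $\zeta_{a'}$ and all values of $g^{a'}$, and subtract their contributions from the data. Reveal also the $N$ values of $g^a_0$.

Up to scaling and independent noise, what remains has the law of $(\mathcal Z,g_0,\zeta_aY_t)$ from Lemma 3, with $t=4\tau^2\omega^2/\sigma^2$. Our choice of $\tau$ gives $t\{n(N/d)^m+1\}\le Cc_1$. The information about a uniform sign is at most the total variation distance between its two conditional laws. Since the signs are independent,
$$I(\zeta;\text{data})\le\sum_aI(\zeta_a;\text{data},\zeta_{-a})\le CD(\sqrt{c_1}+e^{-cN}).$$
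For small $c_1$ and large $N$, (9) gives $\hat v^\top b_\zeta\le\varepsilon R$ with probability at least $1/3$.

*Step 4: the sparse directions cannot be learned.* We have $\beta^\circ-b_\zeta=\tau\sum_{i=1}^m\gamma_iS_i$, where $S_i=\sum_a\zeta_au_{ai}$. Fix $i$. Condition on $\zeta$, all the latent vectors $g^a$, the responses, and the covariates outside block $i$. These are independent of $(u_{ai})_a$.

The remaining data are $F(u_{1i},\dots,u_{Di})^\top+W$. Here $F$ is an $N\times D$ matrix, now known, whose entries were drawn independently from a centered Gaussian law of variance at most $\kappa$. The event $\|F\|^2\le9\kappa N$ has probability at least $1-e^{-N/2}$. On this event the block can be simulated from the independent observations
$$O_a=3\sqrt{\kappa N}\,u_{ai}+N(0,I_d),\qquad a\le D,$$
by applying $F/(3\sqrt{\kappa N})$ and adding Gaussian noise with column covariance $I-FF^\top/(9\kappa N)$.

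Given $(O_a)_a$, the vectors $u_{ai}$ are independent. Their posteriors are described by (6), with $t_j=\lambda O_{aj}$ and $\lambda^2=9\kappa N/r$. In particular, their covariances are at most $I/r$. Their posterior means $\bar u_a$ are independent and centered, and
$$\mathbb E\|\bar u_a\|^2\le\frac{\lambda^2}r\sum_j\mathbb E(\pi_jO_{aj}^2)=\lambda^2(1+\lambda^2).$$
The equality holds because $\pi_j$ is the posterior probability that coordinate $j$ is nonzero. On the event for $F$, it follows that
$$\mathbb E(\hat v^\top S_i)^2\le D\{\lambda^2(1+\lambda^2)+1/r\}\le CD/C_1 .$$
For large $C_1$ and $N$, Markov's inequality and a union bound over $i$ give $|\hat v^\top(\beta^\circ-b_\zeta)|\le\varepsilon R$ with probability at least $23/24$.

*Step 5: conclusion.* With probability at least $1/3-1/24-1/24=1/4$, both (11) and $\hat v^\top\beta^\circ\le2\varepsilon R$ hold. By (10) and (12), on this event,
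$$\|\hat\beta-\beta\|^2\ge(1-C\varepsilon)R^2,\qquad\Delta^2\le(1-\rho^2+C\varepsilon)R^2 .$$
Since $A(1-\rho^2)<1$, a small enough $\varepsilon$ gives $\|\hat\beta-\beta\|^2-A\Delta^2\ge cR^2$. Hence there is a value of $(U,\zeta)$ satisfying (11) for which this inequality has conditional probability at least $1/4$. By Steps 1 and 2, the corresponding model satisfies Conditions 1 and 2 and has $\|\beta\|_0\le s$. $\square$
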